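# A Square-Root Law for the Subgradient Complexity of Convex Problems with Many Agents

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study how many local evaluations are needed to minimize a sum of $N$ Lipschitz convex functions, each held by one agent, over a known compact convex set in $\mathbb R^M$. An evaluation returns the value and a subgradient of one function. Cutting-plane methods reach relative accuracy $\epsilon$ with $O(NM\log(1/\epsilon))$ evaluations. We give a randomized method, coordinated by one agent, that uses $T=O(\sqrt M\log(M/\epsilon))$ consensus rounds with $O(\log(NT))$ evaluations per agent in each, together with $N^{2/3}\operatorname{poly}(M,\log(N/\epsilon))$ incremental evaluations. We also prove a lower bound for all randomized algorithms. When $N$ exceeds a fixed power of $M$ and $e^{-\sqrt{M/\log(NM)}}\le\epsilon\le(NM)^{-2}$, the two bounds show that the complexity is $N\sqrt M\log(1/\epsilon)$ up to powers of $\log N$.**

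## I. INTRODUCTION

When a networked system is operated by solving an optimization problem, the objective often has one term per agent, and evaluating a term can be costly. In the rendezvous problem of Johansson, Keviczky, Johansson and Johansson [1], for example, it means solving an optimal control problem.

That paper contrasts two ways of organizing the work. In a simultaneous scheme, all agents compute subgradients and combine them by consensus. In an incremental scheme, one agent works at a time. The paper closes by asking how effort should be spent in order to approach optimality. We take up this question for arbitrary combinations of the two schemes: how many local evaluations does an accurate solution require?

For general nonsmooth convex functions at high accuracy, the best bound we know of comes from applying a cutting-plane method to the sum. Every agent then performs about $M$ evaluations per digit of accuracy. We show that, up to logarithmic factors, $\sqrt M$ evaluations per agent and digit suffice on average, once $N$ exceeds a fixed polynomial in $M$ and $\log(1/\epsilon)$. No smoothness, growth condition or algebraic structure is needed. We also show that the exponent $1/2$ cannot be improved, even by a central algorithm that sees every reply.

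Section II states the model and reviews earlier work. Section III presents the algorithm and three lemmas, and Section IV proves the upper bound. Section V constructs the example that gives the lower bound. Section VI lists what remains open.

## II. PROBLEM FORMULATION

The problem is

$$\underset{x\in\mathcal X}{\text{minimize}}\quad f(x)=\sum_{i=1}^N f^i(x),\tag{1}$$

where each $f^i:\mathbb R^M\to\mathbb R$ is convex and $\mathcal X$ is a known nonempty compact convex set. The optimal value is $f^\star$.

### A. Preliminaries

*Assumption 1:* The set $\mathcal X$ lies in a Euclidean ball of radius $R$. All subgradients of all $f^i$ at points of $\mathcal X$ have norm at most a known constant $C$.

*Definition 1:* An *evaluation* of agent $i$ at $x$ returns $f^i(x)$ and $g^i(x)$, where $g^i(x)\in\partial f^i(x)$ is a fixed but unknown selection of subgradients.

*Definition 2:* For $0<\epsilon\le1/2$, an *$\epsilon$-solution* is a point $x\in\mathcal X$ with $f(x)-f^\star\le\epsilon NCR$.

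*Definition 3:* The *linearization error* of agent $i$ with anchor $a$ is the nonnegative convex function

$$d^i_a(x)=f^i(x)-f^i(a)-g^i(a)^\top(x-a).$$

Computations that involve no evaluation are free. Logarithms are natural, and all unspecified constants and polynomials are absolute.

### B. Subgradient Methods

Incremental methods [4], optimal dimension-free decentralized methods [5], and optimal methods for nonsmooth finite sums in high dimension [6] all have costs polynomial in $1/\epsilon$. Variance reduction [7] gives linear convergence under smoothness and strong convexity.

Cutting-plane methods need only $O(M\log(1/\epsilon))$ subgradients of $f$, and hence $O(NM\log(1/\epsilon))$ evaluations. For small $\epsilon$, this is optimal among methods that see only the sum [2], [3]. Dong et al. [8] essentially replace $NM$ by $\sum_iM_i$ when $f^i$ depends on $M_i$ coordinates. This gives no gain when every term depends on all of $x$.

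Sampling reduces the number of terms in structured problems, such as linear programs [9] and sums of norms [10]. For well-conditioned linear programs, an interior point method communicates about $M^{3/2}$ numbers per agent in large networks [11]. These results do not give our bound for general convex terms.

### C. Consensus Algorithms

We use the consensus model of [1].

*Assumption 2:* The matrix $W$ is symmetric and compatible with the communication graph, $W\mathbf 1=\mathbf 1$, and $\|W-\mathbf 1\mathbf 1^\top/N\|\le\gamma<1$.

If the agents start with vectors of norm at most one, then after $\varphi$ multiplications by $W$ each agent knows their average to within $\gamma^\varphi\sqrt N$. Unlike [1], we designate a *leader*. It can broadcast points and request evaluations from individual agents by messages relayed along the graph. Individually requested evaluations are called *incremental*.

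### D. Barriers and Sampling

Let $K\subset\mathbb R^n$ be a convex body. Let $\mu_\theta$ be the distribution on $K$ with density proportional to $e^{\theta^\top z}$, and let $z(\theta)$ be its mean. The *entropic barrier* $\Phi$ is the convex conjugate of $\theta\mapsto\log\int_Ke^{\theta^\top z}dz$. It satisfies $\nabla\Phi(z(\theta))=\theta$, and $\nabla^2\Phi(z(\theta))$ is the inverse covariance matrix of $\mu_\theta$.

The function $\Phi$ is an $n$-self-concordant barrier [13], [14]. Write $\|v\|_z=(v^\top\nabla^2\Phi(z)v)^{1/2}$. For interior $z$ and $\rho=\|y-z\|_z$, we use the following consequences [15, Ch. 4].

- **(B1)** If $\rho<1$, then $y$ is interior and $(1-\rho)\|v\|_z\le\|v\|_y\le\|v\|_z/(1-\rho)$ for all $v$.
- **(B2)** If $y$ is interior, then $(\nabla\Phi(y)-\nabla\Phi(z))^\top(y-z)\ge\rho^2/(1+\rho)$.
- **(B3)** For all $v$ and all $y\in K$, $\nabla\Phi(z)^\top v\le\sqrt n\|v\|_z$ and $\nabla\Phi(z)^\top(y-z)\le n$.
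- **(B4)** If $\nabla\Phi(z)=0$ and $y\in K$, then $\rho\le3n$.

We also use two facts about log-concave distributions [16], [17].

- **(S1)** A real log-concave variable with mean zero and variance one has density at most one, and is nonnegative with probability at least $1/e$. A log-concave vector $Y\in\mathbb R^n$ with mean zero and identity covariance has $\mathbb E\|Y\|^4=O(n^2)$.
- **(S2)** Suppose $K$ lies between known concentric balls of radii $1$ and $\varrho$. One can sample within total variation distance $\eta$ of $\mu_\theta$ using a number of membership tests polynomial in $n$, $\log\varrho$, $\log(2+\|\theta\|)$ and $\log(1/\eta)$.

## III. ALGORITHM WITH CONSENSUS ROUNDS AND INCREMENTAL STEPS

The analysis in [1] bounds every linearization error by $2C\|x-a\|$. Here each agent instead measures its error at a few random points. A small random committee determines the distribution of these points. Agents with small errors are represented mainly by their subgradients, which are summed by consensus. Agents with large errors are likely to be consulted individually.

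Several ingredients are known. Following a central path with a nonsmooth objective is studied in [18], and following the entropic barrier by sampling in [19], [20]. Uniform samples guide importance sampling in [9], [21]. Random points are used to estimate importance in [10], and subtracting a linearization is the device of [7]. The new step is to build the barrier from the committee alone and use its samples to bound the errors of all other agents.

We first normalize the problem. Restrict it to the affine hull of $\mathcal X$, which can only reduce $M$. By John's theorem, a substitution $x\mapsto x_0+Dx$ with $\|D\|\le R$ places $\mathcal X$ between the balls of radii $1$ and $M$ about the origin. After dividing by $NCR$ and subtracting constants, we have

$$\|g^i(x)\|\le1/N\ \text{ on }\mathcal X,\qquad f^i(0)=0,$$

and the goal is $f(x)-f^\star\le\epsilon$. For $a\in\mathcal X$, each $d^i_a$ is $(2/N)$-Lipschitz on $\mathcal X$.

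Each agent joins the *committee* $S$ independently with probability $p=N^{-1/3}$. Put $n=M+1$ and $G=\sum_{i\in S}f^i$, and define

$$K=\{(x,s):x\in\mathcal X,\ G(x)\le s\le3M\},\qquad h(x,s)=s+\sum_{i\notin S}f^i(x).$$

Then $h(x,s)\ge f(x)$ on $K$, and $\min_Kh=f^\star$. The body $K$ lies between the balls of radii $1$ and $4M$ about $(0,2)$. A membership test costs at most $|S|$ evaluations. Let $\Phi$ be the entropic barrier of $K$, and let $z^\star(t)$ minimize $th+\Phi$.

Set

$$r=10^{-4},\qquad t_k=\frac{r^2}{32M}\Big(1+\frac r{2\sqrt n}\Big)^k,$$

and let $T$ be the first index with $t_T\ge3n/\epsilon$. Thus $\sqrt n\le T=O(\sqrt M\log(M/\epsilon))$. Put

$$L=\lceil4\log(100NT)\rceil,\qquad B=3n2^T,\qquad\Lambda=n(T+\log N).$$

Independently of $S$, fix an $r^2/(2B)$-net $\mathcal N\subset\mathcal X$ with $\log|\mathcal N|=O(\Lambda)$. With $c_1$ a sufficiently large constant, define

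$$u=\log(100T|\mathcal N|^2),\qquad A=\frac{2L}p(400nT+u+2),\qquad\kappa=c_1A\Lambda.$$

Finally, let $\varphi$ be the least positive integer with $\gamma^\varphi\sqrt N\le r^3/(4Mt_T)$.

**Algorithm.** Start with $\theta_0=0$. For $k=0,\dots,T-1$, put $t=t_{k+1}$ and perform the following steps.

1. *Local geometry.* The leader draws $\lceil c_1n^2T\rceil$ samples from $\mu_{\theta_k}$. Let $Q$ be the inverse empirical covariance. Let $\hat z=(a,\hat s)$ be the empirical mean with its $x$-part moved to the nearest point of $\mathcal N$. Define
$$E=\{y:(y-\hat z)^\top Q(y-\hat z)\le9r^2\},\qquad q(y)=\theta_k^\top y+\tfrac12(y-\hat z)^\top Q(y-\hat z).$$

2. *Consensus round.* The leader draws $L$ new samples and broadcasts their $x$-parts $X_1,\dots,X_L$, together with $a$. Each agent $i\notin S$ computes $e^i=\max_ld^i_a(X_l)$. The network performs $\varphi$ consensus steps, starting from $Ng^i(a)$ for $i\notin S$ and from zero for $i\in S$. Let $\hat g$ be the leader's result.

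3. *Selection.* Each agent $i\notin S$ joins a set $V$ independently with probability
$$\pi^i=\min\{1,\ \kappa te^i+1/N\}.$$
Members of $V$ report $\pi^i$ to the leader. This defines the convex model
$$\hat h(x,s)=s+\hat g^\top(x-a)+\sum_{i\in V}d^i_a(x)/\pi^i.$$

4. *Update.* Using the ellipsoid method and evaluations of the agents in $V$, the leader finds $y_{k+1}\in E$ that minimizes $t\hat h+q$ over $E$ to within $r^3$. It sets $\theta_{k+1}=\nabla q(y_{k+1})$.

The output is the $x$-part of $y_T$.

Write $z_k=z(\theta_k)$. The analysis maintains the invariant

$$\|z^\star(t_k)-z_k\|_{z_k}\le r,\qquad\|v\|_{z_k}\le3n2^k\|v\|\quad\text{for all }v.\tag{2}$$

The first lemma describes the central path.

*Lemma 1:*

1) For all $t>0$, $h(z^\star(t))\le f^\star+n/t$.
2) The invariant (2) holds for $k=0$.
3) If (2) holds for $k$, then $\|z^\star(t_{k+1})-z_k\|_{z_k}\le2r$.

*Proof:* Optimality gives $-\nabla\Phi(z^\star(t))/t\in\partial h(z^\star(t))$. Part 1 follows from the subgradient inequality and (B3).

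For part 2, let $\rho=\|z^\star(t_0)-z_0\|_{z_0}$. The function $h$ varies by at most $16M$ on $K$, so (B2) gives

$$\frac{\rho^2}{1+\rho}\le t_0\big(h(z_0)-h(z^\star(t_0))\big)\le\frac{r^2}2.$$

Hence $\rho\le r$. The second inequality in (2) follows from (B4), because $K$ contains a unit ball.

For part 3, let $w=z^\star(t_k)$, $w'=z^\star(t_{k+1})$ and $\rho=\|w'-w\|_w$. By (B2), monotonicity of $\partial h$, and (B3),

$$\frac{\rho^2}{1+\rho}\le(\nabla\Phi(w')-\nabla\Phi(w))^\top(w'-w)\le\frac r{2\sqrt n}\nabla\Phi(w)^\top(w'-w)\le\frac{r\rho}2.$$

Thus $\rho\le r/(2-r)$, and (B1) gives $\|w'-w\|_{z_k}\le r$. The triangle inequality completes the proof. ■

The next lemma shows that, with constant probability, one random evaluation bounds a convex function on a whole ellipsoid.

*Lemma 2:* Let $d:\mathbb R^n\to\mathbb R$ be convex, $Z\sim\mu_\theta$ and $z=z(\theta)$. With probability at least $1/4$,

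$$d(Z)\ge\max\{d(y):\|y-z\|_z\le4r\}.$$

*Proof:* Let $y$ attain the maximum, and take $w\in\partial d(y)$. Then $d(Z)\ge d(y)$ whenever $w^\top Z\ge w^\top y$. This always holds if $w=0$. Otherwise, $w^\top Z$ is log-concave, and $w^\top y$ exceeds its mean by at most $4r$ standard deviations. By (S1), the probability is at least $1/e-4r\ge1/4$. ■

The third lemma shows that if the committee has small errors, few other agents have large ones. It holds uniformly, so it applies to points that depend on $S$.

*Lemma 3:* With probability at least $0.99$ over $S$, the following holds for all $a\in\mathcal N$, $x\in\mathcal X$ and $t\in\{t_1,\dots,t_T\}$:

$$\sum_{i=1}^N\min\{1,td^i_a(x)\}\le\frac2p\Big(t\sum_{i\in S}d^i_a(x)+u+2\Big).\tag{3}$$

*Proof:* For fixed $b_i\in[0,1]$, the inequality $e^{-b_i}\le1-b_i/2$ gives

$$\mathbb E\exp\Big(-\sum_{i\in S}b_i\Big)\le\exp\Big(-\frac p2\sum_ib_i\Big).$$

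By Markov's inequality, $\sum_ib_i\le(2/p)(\sum_{i\in S}b_i+u)$ except with probability $e^{-u}$. Apply this with $b_i=\min\{1,td^i_a(x)\}$ to all $T|\mathcal N|^2$ choices of $t$ and $a,x\in\mathcal N$.

Moving an arbitrary $x\in\mathcal X$ to its nearest net point changes either sum by at most $tr^2/B\le1$. This gives (3). ■

## IV. CONVERGENCE ANALYSIS

We first analyze one iteration with exact samples. We then combine the iterations and account for the sampler.

### A. One Iteration

Condition on the history before iteration $k$, and assume (2) and (3). Abbreviate $z=z_k$, $t=t_{k+1}$ and $z^\star=z^\star(t)$.

*Lemma 4:* With probability at least $1-5/(100T)$, all of the following hold.

1) We have $\|\hat z-z\|_z\le r^2$ and $(1-r)\nabla^2\Phi(z)\preceq Q\preceq(1+r)\nabla^2\Phi(z)$. Consequently,
$$z^\star\in E\subset\{y:\|y-z\|_z\le4r\}\subset K.\tag{4}$$
2) The selected set satisfies $|V|\le100T(\kappa A+1)$.
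3) With $b=\sum_{i\notin S}f^i(a)$, we have $t|\hat h+b-h|\le r^3$ on $E$.

*Proof:* We exclude five events, each of conditional probability at most $1/(100T)$.

*Geometry.* Use coordinates in which $\mu_{\theta_k}$ has identity covariance. By (S1), with $m$ samples the empirical mean and covariance have mean squared errors $O(n^2/m)$, in the Euclidean and Frobenius norms. For large $c_1$, Markov's inequality makes these errors at most $r^2/2$ and $r/2$, outside the first excluded event. By (2), rounding to $\mathcal N$ adds at most $r^2/2$ to the error of the mean. This proves the two estimates in part 1. The inclusions (4) follow from Lemma 1 and (B1).

*Individual errors.* Condition on step 1. Apply Lemma 2 to each $d^i_a$, viewed as a function of $(x,s)$. Except with probability $N(3/4)^L\le1/(100T)$,

$$d^i_a(x)\le e^i\qquad\text{for all }i\notin S\text{ and }(x,s)\in E.\tag{5}$$

*Total error.* Suppose $\beta$ is concave and nonnegative on $K$, and $\|y'-y\|_y\le1/2$. Then $2y'-y\in K$ by (B1) and closedness, so $\beta(y')\ge\beta(y)/2$. We apply this to

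$$\beta_1(x,s)=s-G(a)-\sum_{i\in S}g^i(a)^\top(x-a),\qquad\beta_2(x,s)=s-G(x).$$

The function $\beta_1$ is affine and dominates $\sum_{i\in S}d^i_a$ on $K$. The two functions agree at $\hat z$. Hence

$$\mathbb E\sum_{i\in S}d^i_a(X_l)\le\beta_1(z)\le2\beta_1(\hat z)=2\beta_2(\hat z)\le4\beta_2(z^\star)\le\frac{4n}t.$$

The last step uses $\beta_2\le h-f^\star$ and Lemma 1. By Markov's inequality, outside the third excluded event we have $t\sum_l\sum_{i\in S}d^i_a(X_l)\le400nLT$. Summing (3) over the test points gives

$$\sum_{i\notin S}\min\{1,te^i\}\le A.\tag{6}$$

*Size of $V$.* Condition also on step 2. By (6), $\sum_{i\notin S}\pi^i\le\kappa A+1$. Markov's inequality gives part 2 outside the fourth excluded event.

*Model error.* Let $\xi^i$ indicate membership in $V$, and let $g=\sum_{i\notin S}g^i(a)$. Then

$$t(\hat h+b-h)=t(\hat g-g)^\top(x-a)+\Delta(x),\qquad\Delta(x)=t\sum_{i\notin S}\Big(\frac{\xi^i}{\pi^i}-1\Big)d^i_a(x).$$

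The choice of $\varphi$ bounds the first term by $r^3/2$ in absolute value.

Fix $(x,s)\in E$. The terms of $\Delta(x)$ are independent and centered, and those with $\pi^i=1$ vanish. For the others, $\kappa te^i\le\pi^i<1$. By (5) and (6), each is at most $1/\kappa$ in absolute value, and their total variance is at most $A/\kappa$. Bernstein's inequality gives

$$\Pr\big(|\Delta(x)|>r^3/4\big)\le2\exp\Big(-\frac{\kappa r^6}{16(2A+1)}\Big).$$

Since $\pi^i\ge1/N$, the function $\Delta$ is $2tN$-Lipschitz on $\mathcal X$. The projection of $E$ onto the $x$-coordinates has an $r^3/(8tN)$-net of size $e^{O(\Lambda)}$. For large $c_1$, a union bound gives $|\Delta|\le r^3/2$ throughout this projection, outside the fifth excluded event. ■

*Lemma 5:* If the conclusions of Lemma 4 hold, then (2) holds for $k+1$, and $h(y_{k+1})\le f^\star+3n/t$.

*Proof:* Use coordinates in which $\nabla^2\Phi(z)=I$. Integrating the Hessian bounds in (B1) shows that, for $\rho=\|w-z\|\le4r$,

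$$\|\nabla\Phi(w)-\theta_k-(w-z)\|\le\frac{\rho^2}{1-\rho}\le18r^2.$$

Part 1 of Lemma 4 gives $\|(w-z)-Q(w-\hat z)\|\le6r^2$. Therefore

$$\|\nabla\Phi(w)-\nabla q(w)\|\le24r^2\qquad\text{for }w\in E.\tag{7}$$

Write $y=y_{k+1}$ and $\Psi=th+\Phi$. Both $y$ and $z^\star$ lie in $E$, at distance at most $6r$ from each other. Adding the errors due to (7), the model, and step 4 gives

$$\Psi(y)-\Psi(z^\star)\le(144+2+1)r^3=147r^3.\tag{8}$$

By (B1), $\Psi$ is $0.8$-strongly convex on $E$. Hence $\|y-z^\star\|\le20r^{3/2}=r/5$.

Next let $\rho'=\|z_{k+1}-y\|_y$. Since $\nabla\Phi(z_{k+1})=\nabla q(y)$, inequalities (B1), (B2) and (7) give $\rho'/(1+\rho')\le25r^2$. It follows that $\|z_{k+1}-y\|\le27r^2$. Thus

$$\|z_{k+1}-z^\star\|\le r/2,\qquad\|z_{k+1}-z\|\le3r.$$

By (B1), $\|v\|_{z_{k+1}}\le2\|v\|_{z_k}$ for all $v$. Both parts of (2) follow.

Finally, convexity and (B3) give

$$\Phi(z^\star)-\Phi(y)\le\sqrt n\,\|y-z^\star\|_{z^\star}\le\sqrt n.$$

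Together with (8) and Lemma 1, this yields $t(h(y)-f^\star)\le n+\sqrt n+1\le3n$. ■

### B. Total Complexity

*Theorem 1:* Under Assumptions 1 and 2, the algorithm returns an $\epsilon$-solution with probability at least $0.9$, using the following resources.

1) It performs $T=O(\sqrt M\log(M/\epsilon))$ consensus rounds. In each round, every agent makes $O(\log(NT))$ evaluations, and the network performs $\varphi=O(\log(NM/\epsilon)/(1-\gamma))$ consensus steps on one vector per agent.
2) It makes at most $N^{2/3}P$ incremental evaluations, where $P$ is a polynomial in $M$ and $\log(N/\epsilon)$.

In particular, the total number of evaluations is

$$O\big(N\sqrt M\log(M/\epsilon)\log(NT)\big)+\operatorname{poly}(M,\log(N/\epsilon)).\tag{9}$$

*Proof:* First suppose that the samples are exact. With probability at least $0.98$, both (3) and $|S|\le100N^{2/3}$ hold. By Lemmas 1, 4 and 5 and induction, with probability at least $0.93$ these events hold and all iterations succeed. The output $x$ then satisfies $f(x)\le h(y_T)\le f^\star+\epsilon$.

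There are $O(n^2T^2+LT)$ samples in total. Generate them by (S2), with total variation errors summing to at most $0.01$. Coupling with exact samples shows that the success probability remains above $0.9$.

We now count evaluations on the successful event. By (2) and (B3), $\|\theta_k\|\le\sqrt nB$. Each sample therefore needs polynomially many membership tests, and each test costs at most $100N^{2/3}$ evaluations. The constants $f^i(0)$ are needed only for $i\in S$.

In step 4, the logarithm of the range of the objective on $E$ is $O(\Lambda)$. The ellipsoid method [2] thus uses $O(n^2\Lambda)$ values and subgradients of $\hat h$. Each costs

$$|V|=O(T\kappa A)=O(TL^2\Lambda^3N^{2/3})$$

evaluations. This proves part 2, and part 1 follows from the parameter choices.

To make the bounds hold on every run, stop with an arbitrary output if a step is undefined or the budget is exceeded. Finally, $N^{2/3}P\le N+P^3$ gives (9). ■

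*Remark 1:* Suppose $N$ and $1/\epsilon$ are sufficiently large fixed powers of $M$. An average agent is then evaluated at only $O(\sqrt M\log^2M)$ points. For large $M$, this is far fewer than are needed to span the decision space.

*Remark 2:* Theorem 1 bounds work and the number of consensus rounds. The incremental evaluations add to the elapsed time, and the degree of $P$ is large.

## V. WORST-CASE EXAMPLE

We construct a chain of constraints, each assigned to a random agent. A term shared by all agents hides every constraint until the preceding one has been found. Each link then costs a search through the network.

The shared term adapts the wall idea of Bubeck et al. [12], and chains split among components appear in [5], [6]. Here the random owners produce the factor $N$, and a geometrically narrowing chain produces the factor $\log(1/\epsilon)$.

Assume $M\ge144\log(80NM^2)$ and $\epsilon\le(NM)^{-2}$. Set

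$$\delta=2\sqrt{\frac{\log(80NM^2)}M},\qquad J=\Big\lfloor\min\Big\{\frac{\log(1/\epsilon)}{18\delta},\ \frac1{4\delta^2}\Big\}\Big\rfloor.$$

Then $\delta\le1/6$, $\delta^2\ge16/M$ and $1\le J\le M/2$.

Choose a uniformly random orthonormal family $v_1,\dots,v_J$. Independently, choose independent uniform *owners* $o_1,\dots,o_J\in\{1,\dots,N\}$. In this section, write

$$x_j=v_j^\top x,\qquad\sigma_m(x)=1-\delta\sum_{j\le m}x_j,$$

and let $\Pi_m$ project onto the orthogonal complement of $v_1,\dots,v_m$. Define

$$\psi_m(x)=\max\{w^\top x:\ \|w\|\le1,\ v_j^\top w\le\delta\text{ for }j\le m\},$$

and let $w_m(x)$ be the maximizer of least norm. The *links* are the affine functions

$$\ell_1(x)=\frac{3-x_1}{9\delta},\qquad\ell_j(x)=\frac{x_{j-1}-x_j}{9\delta}-\sigma_{j-2}(x)\quad(2\le j\le J).$$

Agent $i$ holds

$$f^i(x)=\max\{0,\ \psi_J(x)-1,\ \ell_j(x)\text{ for all }j\text{ with }o_j=i\}.\tag{10}$$

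Its reported subgradient comes from the first entry attaining the maximum, with links listed in increasing order. For the second entry it is $w_J(x)$.

These functions are convex and $\delta^{-1}$-Lipschitz. Take $C=R=\delta^{-1}$, and let $\mathcal X$ be the ball of radius $R$ about the origin.

Consider $x^\star=3\sum_j(1-3\delta)^{j-1}v_j$. It satisfies $\|x^\star\|^2\le3/\delta\le R^2$ and $\sigma_j(x^\star)=(1-3\delta)^j$. All links vanish at $x^\star$, and $\psi_J(x^\star)\le\delta\sum_jx_j^\star\le1$. Hence $f^\star=0$.

Call a point $x$ *$m$-blind* if, for every $j>m$,

$$|x_j|\le\delta\|\Pi_mx\|\qquad\text{and}\qquad v_j^\top w_m(x)\le\delta.$$

*Lemma 6:* If $x$ is $m$-blind, then $\psi_J(x)=\psi_m(x)$, $w_J(x)=w_m(x)$, and

$$\psi_J(x)-1\ge\tfrac12\|\Pi_mx\|-\sigma_m(x).\tag{11}$$

Moreover, $\ell_j(x)\le\psi_J(x)-1$ for all $j\ge m+2$.

*Proof:* The vector $w_m(x)$ is feasible in the smaller set defining $\psi_J$. It is therefore also the maximizer of least norm there.

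For (11), test $\psi_m$ with

$$w=\delta\sum_{j\le m}v_j+\frac{\Pi_mx}{2\|\Pi_mx\|},$$

omitting the last term if $\Pi_mx=0$. This vector is feasible because $J\delta^2\le1/4$.

For $j\ge m+2$, blindness gives

$$\ell_j(x)\le\big(\tfrac29+J\delta^2\big)\|\Pi_mx\|-\sigma_m(x),$$

which is at most the right side of (11). ■

*Lemma 7:* If $x$ is $m$-blind for some $m<J$, then $f(x)>\epsilon NCR$.

*Proof:* Put $\tau=f(x)\ge0$. Every link, and also $\psi_J(x)-1$, is at most $\tau$. Let $\alpha_j^\pm=3\sigma_{j-1}\pm x_j$. Substitution gives $\alpha_1^-=9\delta\ell_1$, $\alpha_1^+=6-9\delta\ell_1$, and

$$\alpha_j^-=(1+3\delta)\alpha_{j-1}^-+9\delta\ell_j,\qquad\alpha_j^+=(1-3\delta)\alpha_{j-1}^+-9\delta\ell_j.$$

With $\Gamma=(1+3\delta)^J$, summing the geometric series yields

$$\alpha_{m+1}^-\le3\tau\Gamma,\qquad\alpha_{m+1}^+\ge6(1-3\delta)^J-3\tau.\tag{12}$$

Blindness and (11) give $x_{m+1}\le\delta\|\Pi_mx\|\le(\sigma_m+\tau)/3$. Since $3\sigma_m=\alpha_{m+1}^-+x_{m+1}$, we obtain $\sigma_m\le2\tau\Gamma$ and then $x_{m+1}\le\tau\Gamma$. Thus $\alpha_{m+1}^+\le7\tau\Gamma$. Comparing with (12),

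$$\tau\ge\frac35\Big(\frac{1-3\delta}{1+3\delta}\Big)^J\ge\frac35e^{-9\delta J}\ge\frac35\sqrt\epsilon.$$

On the other hand, $\epsilon NCR=\epsilon N/\delta^2\le\epsilon NM/16\le\sqrt\epsilon/16$. ■

*Theorem 2:* Let $M\ge144\log(80NM^2)$ and $\epsilon\le(NM)^{-2}$, and let $\mathcal X$ be a Euclidean ball of radius $R$. Suppose a randomized algorithm finds an $\epsilon$-solution with probability at least $1/2$ on every instance satisfying Assumption 1. Then its worst-case number of evaluations is

$$\Omega\Big(N\min\Big\{\sqrt{\frac M{\log(NM)}}\,\log\frac1\epsilon,\ \frac M{\log(NM)}\Big\}\Big).$$

This holds even if the algorithm sees all replies and may evaluate anywhere in $\mathbb R^M$.

*Proof:* By rescaling, take $C=R=\delta^{-1}$. Fix the random choices of an algorithm that makes at most $NJ/20$ evaluations. We show that it fails on (10) with probability at least $3/4$.

Run it against a simulator with a counter $m$, initially zero. The simulator answers an evaluation $(i,x)$ using (10), with $\psi_J,w_J$ replaced by $\psi_m,w_m$ and with all links $j\ge m+2$ removed. If $m<J$ and $i=o_{m+1}$, it then increases $m$ by one. By Lemma 6, the simulated and true runs agree provided that every evaluation point is blind for the counter value at which it is chosen.

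*Blindness.* Condition on all owners, and consider a given evaluation or the final output. The event that the counter then equals $m$ is determined by $v_1,\dots,v_m$. On this event, so are the chosen point $x$ and $w_m(x)$.

Given these vectors, each later $v_j$ is uniform on the unit sphere of a subspace of dimension at least $M/2$. For any fixed $w$, the spherical cap bound gives

$$\Pr\big(|v_j^\top w|>\delta\|\Pi_mw\|\big)\le2e^{-M\delta^2/4}=\frac1{40NM^2}.$$

Take a union bound over at most $NM$ points, at most $M$ indices $j$, and the two vectors $x$ and $w_m(x)$. All points, including the output, are blind except with probability $1/20$.

*Progress.* Stage $m$ consists of the evaluations made while the counter is $m$. Call it *short* if the counter increases within $N/10$ evaluations.

Condition on all vectors and on $o_1,\dots,o_m$. The simulated run before this stage does not depend on $o_{m+1}$. During the stage, the algorithm follows a fixed sequence of agents until it hits $o_{m+1}$. The stage is therefore short with probability at most $1/10$.

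To reach $m=J$ within $NJ/20$ evaluations, at least $J/2$ stages must be short. By Markov's inequality, this has probability at most $1/5$.

Consequently, with probability at least $3/4$, the true output is $m$-blind for some $m<J$. By Lemma 7, it is not an $\epsilon$-solution. Averaging over the algorithm's random choices gives a fixed instance with failure probability at least $3/4$. The bound follows from the definition of $J$. ■

*Corollary 1:* There is a constant $c_0$ with the following property. Suppose $M\ge2$, $N\ge M^{c_0}$ and

$$e^{-\sqrt{M/\log(NM)}}\le\epsilon\le(NM)^{-2}.$$

Under Assumption 1, the least worst-case number of evaluations needed to find an $\epsilon$-solution with probability $0.9$ is

$$\Omega\Big(\frac{N\sqrt M\log(1/\epsilon)}{\sqrt{\log N}}\Big)\qquad\text{and}\qquad O\big(N\sqrt M\log(1/\epsilon)\log N\big).$$

*Proof:* In this range, $\log(N/\epsilon)=O(\sqrt M)$ and $T=O(M)$. For large $c_0$ we have $P\le N^{1/3}$, so Theorem 1 gives the upper bound.

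The range is nonempty only if $M\ge4\log^3(NM)$. For large $c_0$, this implies the dimension condition of Theorem 2. The first term of its minimum is the smaller one, which gives the lower bound. ■

## VI. CONCLUSIONS AND FUTURE WORK

Combining simultaneous and incremental evaluations reduces the average work per agent from order $M$ to order $\sqrt M$ per digit, up to logarithmic factors, when the network is large compared with the dimension. In the range of Corollary 1, no algorithm or communication architecture improves on this by more than a factor $O(\log^{3/2}N)$.

The main limitation is the polynomial term in (9). We do not know whether roughly $(N\sqrt M+M)\log(1/\epsilon)$ evaluations suffice for every $N$. It is also open whether the saving can be obtained deterministically, without function values, or without a leader.
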